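# Nesting the Extra Subproblem Accelerates Parameter-Free Frank Wolfe on Every Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank Wolfe (FW) methods with predetermined step sizes are known to beat the $\mathcal O(1/k)$ rate only under conditions on the constraint set or on the position of the solution. This work removes these conditions. We introduce NestFW, which solves the extra subproblem of ExtraFW by a recursive call to itself. NestFW is deterministic, and it only forms convex combinations whose weights do not depend on the problem. After $k$ oracle calls its error is $k^{-2+o(1)}$, for every infinitely differentiable convex function on every compact convex set in $\mathbb R^d$. Neither strong convexity, an active constraint, nor strict complementarity is needed. For least squares the bound is $LD^2k^{-2}\exp\big(\mathcal O((d+\ln\ln k)\sqrt{\ln k})\big)$, uniformly over all constraint sets. On active $\ell_1$ and nuclear norm balls, $d$ can be replaced by $\ln d$ plus a sparsity or rank parameter.

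## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X} f(x),\tag{1}$$
where $f$ is smooth and convex, and $\mathcal X\subset\mathbb R^d$ is convex and compact. A minimizer is denoted by $x^*$. The FW algorithm [Frank and Wolfe, 1956] replaces projections onto $\mathcal X$ by linear minimizations. Its rate is $\mathcal O(1/k)$, whereas Nesterov's accelerated gradient attains $\mathcal O(1/k^2)$.

The lower bounds of Jaggi [2013] and Lan [2013] show that $1/k$ cannot be improved while $k$ is below the dimension. They leave open which exponent is attainable in a given dimension. Existing improvements fall into two groups.

*Methods that adapt to the problem.* Line search, short steps and away steps give faster rates on strongly convex sets [Garber and Hazan, 2015], polytopes [Lacoste-Julien and Jaggi, 2015] and the spectrahedron [Garber, 2026], under growth conditions on $f$. Gradient sliding [Lan and Zhou, 2016] saves gradients but not linear minimizations. Cutting plane methods converge linearly on every set [Halbey et al., 2026], but they maintain a localization region and compute their coefficients from the oracle answers.

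*Parameter-free FW with predetermined step sizes.* AFW [Li et al., 2020a] averages the gradients, and ExtraFW [Li et al., 2020b] adds a prediction-correction (PC) update. ExtraFW attains $\mathcal O(1/k^2)$ on an active $\ell_2$ norm ball, and on $\ell_1$ and $n$-support norm balls under complementarity conditions. For the $\ell_1$ ball, the condition forces $x^*$ to be a vertex. Vanilla FW with predetermined steps is also faster on certain polytopes and uniformly convex sets, given growth or location conditions [Bach, 2021; Wirth et al., 2023, 2025]. Without such conditions on $f$, Pokutta [2026] proves $o(1/k)$ on a class that includes uniformly convex sets, with no gain in the exponent.

Every faster rate in the second group depends on the constraint or on the position of $x^*$. We show that such a dependence is unnecessary. To our knowledge, no deterministic FW method with predetermined step sizes was known to attain an exponent above $1$ on all constraint sets of a given dimension, even for quadratic $f$. The contributions are the following.

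- We introduce NestFW, a recursive PC method with one schedule for all problems.
- On every compact convex set, NestFW converges as $k^{-2+o(1)}$ for least squares, logistic regression, strongly convex functions and convex polynomials (Theorem 2). The same exponent holds for all $C^\infty$ convex functions, and $C^m$ functions get the exponent $2-2/m$ (Theorem 3).
- On active $\ell_1$ and nuclear norm balls, the dependence on $d$ improves substantially. Solutions of any sparsity or rank are allowed (Theorem 4).
- As a by-product, a deterministic subgradient method with fixed coefficients attains $k^{-1+o(1)}$ on Lipschitz convex functions in any fixed dimension (Corollary 1).

**Notation.** The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. For a symmetric compact convex set $A$, we write $\|y\|_A=\inf\{r\ge0: y\in rA\}$ and $|u|_A=\max_{y\in A}\langle u,y\rangle$. We also use
$$B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad \sigma(g,v)=\langle g,v\rangle-\min_{z\in\mathcal X}\langle g,z\rangle .$$

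## 2 Preliminaries

The following assumptions hold throughout.

**Assumption 1.** (Smoothness.) $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y\in\mathcal X$, where $L>0$.

**Assumption 2.** (Convexity.) $B(y,x)\ge0$ for all $x,y\in\mathcal X$.

**Assumption 3.** (Constraint set.) $\mathcal X$ is convex and compact, with diameter $D>0$.

An algorithm receives a point $x_{\rm in}\in\mathcal X$ and two oracles. The first-order oracle (FO) returns $\nabla f(x)$ for $x\in\mathcal X$. The linear minimization oracle (LMO) returns an arbitrary minimizer of $\langle g,\cdot\rangle$ over $\mathcal X$.

**ExtraFW recap.** Call a convex combination $\Phi$ of tangent planes of $f$ a *lower model*. AFW and ExtraFW maintain a point $v$ and the slope $u=\nabla\Phi$ of a lower model. They move this pair by a step $\theta$ towards a new pair $(\hat v,\hat u)$, which would ideally satisfy
$$\hat u=\nabla f\big((1-\theta)v+\theta\hat v\big),\qquad \hat v\in\arg\min_{z\in\mathcal X}\big\langle(1-\theta)u+\theta\hat u,\,z\big\rangle .\tag{2}$$
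These equations are implicit. AFW inserts a prediction of $\hat v$ into the first one. ExtraFW then evaluates both once more as a correction. Its acceleration requires the predicted and corrected LMO answers to be close, and this is where the structure of $\mathcal X$ enters.

## 3 NestFW

This section presents the algorithm and its rates. Proofs are in the appendix.

### 3.1 Algorithm Design

Consider the subproblem with data $(p,q,\delta)$, which asks for $(v,u)$ such that
$$u=\nabla f(p+\delta v),\qquad v\in\arg\min_{z\in\mathcal X}\langle q+\delta u,z\rangle .\tag{3}$$
For $(p,q,\delta)=(0,0,1)$, this is the optimality condition of (1). System (2) also has this form, with $\delta=\theta$. More generally, the ideal step for (3) is another instance of (3), with $\theta\delta$ in place of $\delta$. The extra subproblem can therefore be handed to the same algorithm.

Given a depth $H\ge1$, set
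$$n=2^H,\qquad\theta=1/n,\qquad J=2H^2,\qquad T=nJ .$$

> **Algorithm 1** NestFW
>
> **Procedure** $\mathrm{Nest}(p,q,h)$, with $\delta=n^{h-H}$:
> 1. $u_0=\nabla f(p+\delta x_{\rm in})$ and $v_0\in\arg\min_{z\in\mathcal X}\langle q+\delta u_0,z\rangle$ ▷ prediction
> 2. **if** $h=0$, **return** $(v_0,u_0)$
> 3. **for** $t=1,\dots,T$ **do**
> 4. $\quad(\hat v_t,\hat u_t)=\mathrm{Nest}\big(p+\delta(1-\theta)v_{t-1},\ q+\delta(1-\theta)u_{t-1},\ h-1\big)$ ▷ extra subproblem
> 5. $\quad(v_t,u_t)=(1-\theta)(v_{t-1},u_{t-1})+\theta(\hat v_t,\hat u_t)$ ▷ correction
> 6. **return** $(v_T,u_T)$
>
> **Output:** $x_{\rm out}$, the first component of $\mathrm{Nest}(0,0,H)$.

We call $h$ the *height* of a call, $p+\delta\mathcal X$ its *domain*, and the calls in Line 4 its *children*. The domain of a child lies in that of its parent, so all FO queries are feasible. Each oracle is called
$$k=1+T+\dots+T^H$$
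times, where $2^{H^2}\le k\le2T^H$. The method stores $\mathcal O(\sqrt{\ln k})$ vectors and performs $\mathcal O(1)$ vector operations per oracle call. It evaluates no function value, norm or inner product.

Contracted domains also appear in [Doikov and Nesterov, 2023]. Recursion over step-size scales is used by Kelner et al. [2022] for objectives with separated curvature scales.

### 3.2 Convergence of NestFW

Fix a call. Each $u_t$ is the slope of a lower model $\Phi_t$, obtained by averaging tangent planes with the weights used for the gradients. For pairs $w=(v,\Phi)$ and $w'=(v',\Phi')$, define
$$S(w,w')=(f-\Phi')(p+\delta v)+\sigma(q+\delta\nabla\Phi,\,v'),\qquad G(w)=S(w,w).$$
Both terms of $S$ are nonnegative, and $G$ measures the violation of (3). Write
$$w_t=(v_t,\Phi_t),\qquad x_t=p+\delta v_t,\qquad g_t=q+\delta u_t,\qquad G_t=G(w_t).$$
The *gap* of a call is the value of $G$ at its output. Child $t$ returns $\hat w_t=(\hat v_t,\hat\Phi_t)$, and its gap equals $e_t:=S(w_t,\hat w_t)$. The gap of the outermost call is
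$$f(x_{\rm out})-\min_{\mathcal X}\Phi_T\ \ge\ f(x_{\rm out})-f(x^*).$$

The next lemma expresses the skew symmetry behind the game and Hamiltonian views of FW [Abernethy and Wang, 2017; O'Donoghue and Maddison, 2019].

**Lemma 1.** *(i) $S(w,w')+S(w',w)=G(w)+G(w')$.*

*(ii) If $w^+=(1-\beta)w+\beta\bar w$ with $\beta\in[0,1]$, then*
$$G(w^+)-(1-\beta)G(w)=S(w^+,\bar w)-(1-\beta)S(w,\bar w).$$

Set
$$\varepsilon:=LD^2n^{-2H}\le 4J^{2H}LD^2/k^2 .\tag{4}$$

**Lemma 2.** *Every call satisfies $G_0\le\delta^2LD^2/2$ and $(1-\theta)^TG_0\le\varepsilon/2$, and its corrections satisfy $G_t\le(1-\theta)G_{t-1}+e_t$. If $\mathcal G_h$ is the largest gap at height $h$, then*
$$\mathcal G_0\le\varepsilon/2,\qquad\mathcal G_h+\varepsilon/2\le n(\mathcal G_{h-1}+\varepsilon/2).$$

**Theorem 1.** *Under Assumptions 1–3, $f(x_{\rm out})-f(x^*)\le2J^HLD^2/k$. This is $LD^2k^{-1+o(1)}$, independently of $d$.*

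**What stands in the way of acceleration.** The innermost calls already have gaps of order $k^{-2+o(1)}$. However, each level may add up the errors of $n$ children, which loses a factor $n^H$ overall. Such accumulation is typical of momentum methods [Devolder et al., 2014], and gradient-averaged FW with a constant step can sustain oscillations [O'Donoghue, 2026]. We will show that only $\mathcal O(d)$ factors of $n$ are actually lost.

### 3.3 Acceleration of NestFW

Let $\Delta(x,y)=f(x)+f(y)-2f\big(\frac{x+y}2\big)$. The next definition compares the curvature of $f$ near an endpoint of a segment with its average curvature on the segment. It requires no lower bound on the curvature.

**Definition 1.** Let $\kappa\ge1$ and $\rho\ge0$. The function $f$ is *$(\kappa,\rho)$-regular* on a convex set $\Omega\subset\mathcal X$ if
$$B\big(x+\alpha(y-x),\,x\big)\le\alpha^2\big(\kappa\Delta(x,y)+\rho\big)\qquad\forall x,y\in\Omega,\ \alpha\in[0,1].$$

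**Lemma 3.** *(i) Convex quadratics are $(2,0)$-regular.*

*(ii) Let $f(x)=\ell(Wx)+\langle b,x\rangle$ for any matrix $W$, where $\ell$ is smooth and strongly convex on $W\mathcal X$ with condition number $\kappa_0$. Then $f$ is $(2\kappa_0,0)$-regular.*

*(iii) Polynomials of degree at most $m$ that are convex on $\mathcal X$ are $(\kappa_m,0)$-regular, where $\kappa_m$ depends only on $m$.*

*(iv) Let $m\ge3$, and let $f$ be $C^m$ near $\mathcal X$ with $|\nabla^mf(x)[y,\dots,y]|\le L_m\|y\|^m$ for $x\in\mathcal X$. Then $f$ is $\big(\kappa_m,\kappa_mL_m\operatorname{diam}(\Omega)^m\big)$-regular on every convex $\Omega\subset\mathcal X$.*

Parts (i) and (ii) cover matrix completion and logistic regression, the two tasks studied by Li et al. [2020b]. To state the rates, define
$$\Psi_s(k)=\exp\Big(C\,(s+\ln d+\ln\ln k)\sqrt{\ln k}\Big).$$
For fixed $s$, $d$ and $C$, this is $k^{o(1)}$.

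**Theorem 2.** *Let Assumptions 1–3 hold, and let $f$ be $(\kappa,0)$-regular on $\mathcal X$. Then NestFW guarantees*
$$f(x_{\rm out})-f(x^*)\le\frac{LD^2}{k^2}\,\Psi_d(k),$$
*where $C$ depends only on $\kappa$.*

**Theorem 3.** *Let Assumptions 1–3 hold, and let $f$ be as in Lemma 3(iv). Then NestFW guarantees*
$$f(x_{\rm out})-f(x^*)\le\frac{LD^2+L_mD^m}{k^{2-2/m}}\,\Psi_d(k),$$
*where $C$ depends only on $m$. In particular, if $f$ is $C^\infty$ near $\mathcal X$, the error is at most $k^{-2+o(1)}$.*

The algorithm is the same in all three theorems. It needs no horizon either: one can run $H=1,2,\dots$ in turn and report the last completed output. Consecutive budgets differ by a factor $e^{\mathcal O(H)}$, which $\Psi_d$ absorbs. Theorems 1–3 also hold, up to a factor $2$, when the LMO makes adversarial additive errors of size $\varepsilon/2$.

**Why the errors do not accumulate.** The proof compares two convex bodies in each call. One is the Macbeath region of $\mathcal X$ at the iterate, which measures how much the LMO answers fluctuate. The other is a sublevel set of $B$, which measures how far the iterate can move. Their relative widths act as the $d$ frequencies of an oscillator.

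Low frequencies leave the trajectory nearly straight, and very high frequencies confine it. In both cases the errors of the children cannot add up. Accumulation therefore needs a frequency in an intermediate range. As the error grows from level to level, that frequency leaves the range and does not return. Only $d$ frequencies are available.

**$\ell_1$ and nuclear norm ball constraints.** For these sets most frequencies are always low. Let $\mathcal X=\{x:\|x\|\le D/2\}$, where $\|\cdot\|$ is the $\ell_1$ norm or the nuclear norm. Let $\gamma$ be the difference between the largest and the $(r+1)$th largest absolute entry, respectively singular value, of $\nabla f(x^*)$. Missing values count as zero. If $\nabla f(x^*)\ne0$, then $\gamma>0$ when $r$ is the multiplicity of the largest value.

**Theorem 4.** *In this setting, let Assumptions 1 and 2 hold on all of $\mathbb R^d$, let $f$ be $(\kappa,0)$-regular on $\mathcal X$, and let $\gamma>0$. If $2^H\ge256\max\{1,LD/\gamma\}^2$, then*
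$$f(x_{\rm out})-f(x^*)\le\frac{LD^2}{k^2}\,\Psi_s(k).$$
*Here $s=r$ for the $\ell_1$ ball, $s=r^2$ for the nuclear norm ball, and $C$ depends only on $\kappa$.*

The $\ell_1$ result of Li et al. [2020b] concerns $r=1$, where it gives $\mathcal O(1/k^2)$ with no subpolynomial factor. Theorem 4 covers every $r$ and assumes no strict complementarity.

**Nonsmooth minimization.** Since $\mathcal X$ is arbitrary, it can encode any Lipschitz convex function. The best dimension-free rate for such functions is $k^{-1/2}$ [Nemirovski and Yudin, 1983].

**Corollary 1.** *Let $\varphi$ be convex and $L_0$-Lipschitz on Euclidean $\mathbb R^d$, with a minimizer $z^*$ of norm at most $R$. There is a deterministic method with $k+1$ subgradient queries whose output satisfies*
$$\varphi(z_{\rm out})-\varphi(z^*)\le L_0R\,\Psi_d(k)/k .$$
*Its queries and output are linear combinations of earlier subgradients, with coefficients that depend only on $H$ and $R/L_0$.*

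## 4 Conclusions

Nesting the extra subproblem gives a deterministic FW method with predetermined step sizes that attains the exponent $2$ on every compact convex set. The result concerns the exponent. The factor $\Psi_d(k)$ is small relative to $k$ only when $\ln k\gg d^2$, or $\ln k\gg(s+\ln d)^2$ in Theorem 4. We report no experiments and claim no practical speedup. We do not know whether the subpolynomial factor can be removed, whether a Lipschitz gradient alone suffices, or whether predetermined steps can exceed the exponent $2$ on all sets.

---

# Supplementary Document

## A Proofs for Section 3.2

### A.1 Proof of Lemma 1

Expanding the definition gives $S(w,w')=S_1(w)+S_2(w')+[w,w']$, where
$$S_1(w)=f(p+\delta v)-\min_{z\in\mathcal X}\langle q+\delta\nabla\Phi,z\rangle,\qquad S_2(w')=\langle q,v'\rangle-\Phi'(p),$$
$$[w,w']=\delta\big(\langle\nabla\Phi,v'\rangle-\langle\nabla\Phi',v\rangle\big).$$
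The function $S_2$ is linear, and the bracket is bilinear and skew symmetric. Hence $G=S_1+S_2$, which gives (i). The right side of (ii) equals
$$S_1(w^+)-(1-\beta)S_1(w)+\beta S_2(\bar w)+[\beta\bar w,\bar w].$$
The bracket vanishes, and $\beta S_2(\bar w)=S_2(w^+)-(1-\beta)S_2(w)$. ∎

### A.2 Proof of Lemma 2 and Theorem 1

Line 1 gives $\sigma(g_0,v_0)=0$, so
$$G_0=B(p+\delta v_0,\,p+\delta x_{\rm in})\le\delta^2LD^2/2.\tag{5}$$
At height $0$ this is $\varepsilon/2$. Also $(1-\theta)^T\le e^{-J}\le n^{-2H}$. Lemma 1(ii) with $\beta=\theta$ gives $G_t\le(1-\theta)G_{t-1}+e_t$. Summing the geometric series yields $G_T\le\varepsilon/2+n\max_te_t$, which implies the recursion for $\mathcal G_h$. Consequently $\mathcal G_h\le n^h\varepsilon$, and $n^H\varepsilon=LD^2J^H/T^H\le2J^HLD^2/k$. ∎

In Theorems 1–3, the constant $LD^2$ and the exactness of the LMO enter only through (5). Thus $LD^2$ may be replaced by any constant for which (5) holds. An LMO error of $\varepsilon/2$ at most doubles that constant.

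## B Proof of Theorem 2

Fix a compact convex set $\Omega\subset\mathcal X$ on which $f$ is $(\kappa,\rho)$-regular. We consider only calls whose domain lies in $\Omega$, so all lower models use tangent planes at points of $\Omega$.

The letter $C$ denotes constants that depend only on $\kappa$. Let $\Gamma=(dJ)^c$, with $c=c(\kappa)$ sufficiently large. Since $dJ\ge2$, we may assume that $\Gamma$ exceeds each of the finitely many polynomials in $d$ and $J$ that occur below.

We use two classical facts about a symmetric convex body $A$ in a space of dimension at most $d$.

- (Auerbach.) There are at most $d$ linear functionals $\chi_j$ with $|\chi_j|_A\le1$ and $\|y\|_A\le\sum_j|\chi_j(y)|$ for all $y$.
- (John.) There is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset A\subset\sqrt d\,\mathcal E$.

### B.1 Three geometric lemmas

The Macbeath region [Macbeath, 1952] at $v\in\mathcal X$ is $M(v)=\{y:v\pm y\in\mathcal X\}$.

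**Lemma 4.** *(i) $|\langle g,y\rangle|\le\sigma(g,v)$ for all $y\in M(v)$.*

*(ii) Let $v=\sum_ia_iz_i$ be a convex combination of points of $\mathcal X$ with all $a_i>0$. Let $R_i=\max_{y\in M(z_i)}\|y\|_{M(v)}$. Then*
$$a_iR_i\le1,\qquad\sum_ia_iR_i\le d,\qquad a_i\|z_i-v\|_{M(v)}\le2,\qquad\sum_ia_i\|z_i-v\|_{M(v)}\le2d .$$

*Proof.* Part (i) follows from $\sigma(g,v\pm y)\ge0$.

For (ii), suppose that all signed sums $\sum_i\pm y_i$ of some vectors lie in $M(v)$. Then each $y_i$ lies in $M(v)$. Moreover, $\sum_i|\chi_j(y_i)|\le1$ for each Auerbach functional on the span of $M(v)$, so $\sum_i\|y_i\|_{M(v)}\le d$.

This applies to any $y_i\in a_iM(z_i)$, which gives the first two bounds. It also applies to $y_i=a_i(z_i-v)/2$. Indeed, for signs $\epsilon_i$ and $\bar\epsilon=\sum_ia_i\epsilon_i$, the point
$$v+\sum_i\epsilon_iy_i=\sum_ia_i\Big(1+\frac{\epsilon_i-\bar\epsilon}2\Big)z_i$$
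is a convex combination of the $z_i$. ∎

For $x\in\Omega$ and $E>0$, let
$$Z(x,E)=\{y\in\Omega:B(y,x)\le E\},\qquad P(x,E)=Z(x,E)-Z(x,E).$$
The set $P(x,E)$ is a symmetric convex body in the span of $\mathcal X-\mathcal X$. The next lemma is a form of the engulfing property of sections [Gutiérrez and Huang, 2000].

**Lemma 5.** *(i) For every lower model $\Phi$ and all $x,y\in\Omega$,*
$$B(y,x)\le\kappa\big[(f-\Phi)(x)+(f-\Phi)(y)\big]+\rho .$$

*(ii) Let $R\ge1$, $B(x',x)\le RE$, $e>0$ and $\rho\le e\le RE$. Then*
$$P(x',e)\supset\sqrt{e/(3\kappa RE)}\;P(x,E).$$

*(iii) If, in addition, two lower models satisfy $(f-\Phi)(x')\le e$ and $(f-\Phi')(x')\le e$, then*
$$|\nabla\Phi-\nabla\Phi'|_{P(x,E)}\le C\sqrt{eRE}.$$

*Proof.* Subtracting $\Phi$ from $f$ does not change $\Delta$, and $f-\Phi\ge0$. So $\Delta(x,y)\le(f-\Phi)(x)+(f-\Phi)(y)$, and Definition 1 with $\alpha=1$ gives (i).

For $y\in Z(x,E)$, the tangent plane at $x$ gives $\Delta(x',y)\le2RE$. Hence $B(x'+\alpha(y-x'),x')\le3\kappa\alpha^2RE$. Taking $\alpha=\sqrt{e/(3\kappa RE)}$ proves (ii).

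For (iii), let $y\in Z(x',e)$ and $z\in\Omega$. Apply (i) with the tangent plane at $x'$, and then with the one at $z$:
$$B(y,z)\le\kappa\big[e+B(z,x')\big]+\rho\le\kappa^2B(x',z)+3\kappa e .$$
Averaging over the tangent points $z$ of $\Phi$ gives $0\le f-\Phi\le4\kappa^2e$ on $Z(x',e)$. The same holds for $\Phi'$. Therefore $|\nabla\Phi-\nabla\Phi'|_{P(x',e)}\le8\kappa^2e$, and (ii) completes the proof. ∎

Let $A$ be a symmetric compact convex set and $P$ a symmetric convex body, both in the span of $\mathcal X-\mathcal X$. Define their relative *widths*
$$\nu_i(A,P)=\sup\{r\ge0:\ r(P\cap V)\subset A\text{ for some $i$-dimensional subspace $V$ of this span}\}.$$
There are at most $d$ widths. They increase with $A$, decrease with $P$, and satisfy $\nu_i(aA,bP)=(a/b)\nu_i(A,P)$. We call $(A,P)$ *resonant* if some width lies in $(1,n^5)$.

**Lemma 6.** *If $(A,P)$ is not resonant, then for all $u$ and all $y\in\operatorname{span}A$,*
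$$|\langle u,y\rangle|\le d\,|u|_P\|y\|_A+d\,n^{-5}|u|_A\|y\|_P .$$

*Proof.* Work in $\operatorname{span}A$, and take John ellipsoids of $A$ and of the section of $P$. Choose coordinates in which the second is the unit ball and the first has semi-axes $a_1\ge a_2\ge\cdots$ along the coordinate axes. By the Courant–Fischer theorem, $a_i$ is within a factor $\sqrt d$ of $\nu_i(A,P)$. So each $a_i$ is either at most $\sqrt d$ or at least $n^5/\sqrt d$.

By Cauchy–Schwarz, the first group contributes at most $\sqrt d\,\|(u_i)\|_2\|(y_i/a_i)\|_2$ to $\sum_i|u_iy_i|$. The second contributes at most $\sqrt d\,n^{-5}\|(a_iu_i)\|_2\|(y_i)\|_2$. Returning to $A$ and $P$ costs a further factor $\sqrt d$ in each term. ∎

### B.2 The window of a call

Assume $n\ge\Gamma$, and put $F=\Gamma\max\{\varepsilon,\rho\}$. Consider a call whose gap exceeds $F$. By Lemma 2, its height is positive.

Let $\bar G_t=(1-\theta)^{T-t}G_t$ and $\bar G=\max_t\bar G_t$. Then $\bar G\ge G_T$ and $\bar G_0\le\bar G/2$. Divide the time up to the maximizer into at most $J$ intervals of length at most $n$. On one of them, $\bar G_t$ increases by at least $\bar G/(2J)$. We call this interval $[t_-,t_+]$ the *window* of the call.

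Quantities at time $t_+$ carry the superscript $\circ$. Define
$$\tau_t=(1-\theta)^{t_+-t},\qquad E=(1-\theta)^{t_+-T}\bar G,\qquad A=\delta M(v^\circ),\qquad P=P(x^\circ,E).$$
The call is *resonant* if $(A,P)$ is. We have $E\ge G_T>F$, and on the window
$$\tfrac14\le\tau_t\le1,\qquad\tau_tG_t\le E,\qquad \tau_{t_+}G_{t_+}-\tau_{t_-}G_{t_-}\ge\frac E{2J}.\tag{6}$$
With $\omega_t=\tau_t-\tau_{t-1}=\theta\tau_t$, Line 5 gives
$$\tau_tw_t=\tau_rw_r+\sum_{r<i\le t}\omega_i\hat w_i\qquad(r<t).\tag{7}$$
For $t$ in the window, and also for $t=T$, Lemmas 1(i) and 5(i) yield
$$S(w_t,w^\circ)\le5E,\qquad \max\{B(x_t,x^\circ),B(x^\circ,x_t)\}\le7\kappa E.\tag{8}$$
Finally, $v^\circ$ has weight $(1-\theta)^{T-t_+}$ in $v_T$. Lemma 4(ii) therefore gives
$$A/E\ \subset\ \delta M(v_T)/G_T.\tag{9}$$

### B.3 Errors accumulate only under resonance

In this subsection, the children considered are those with $t_-<t\le t_+$.

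**Lemma 7.** *If the call is not resonant, then the gaps $e_t$ that are at least $E/\Gamma$ sum to at least $E/(24J)$.*

*Proof.* Suppose not. In particular, all $e_t\le E$. We cut the window into a few blocks, and show that only a few errors in each block contribute to the increase in (6).

*Step 1: a priori bounds.* Put $y_t=\delta(v^\circ-\hat v_t)$ and $\xi_t=1+\|y_t\|_A$. By (7) and Lemma 4(ii),
$$\sum_t\omega_t\xi_t\le3d,\qquad\xi_t\le12dn,\qquad\|x_t-x^\circ\|_A\le8,$$
where the last bound includes $t=t_-$. Since $x_t-x_{t-1}=\theta(x^\circ-x_{t-1}-y_t)$,
$$\|x_t-x_{t-1}\|_A\le32\,\omega_t\xi_t.\tag{10}$$

By (8) and Lemma 4(i), $|u_t-u^\circ|_A=|g_t-g^\circ|_{M(v^\circ)}\le6E$. By (8) and convexity of $B(\cdot,x^\circ)$, $\|x_t-x^\circ\|_P\le7\kappa$. Since $\hat w_t=nw_t-(n-1)w_{t-1}$, it follows that
$$|\hat u_t-u^\circ|_A\le12nE,\qquad\|y_t\|_P\le14\kappa n .$$

Let $u$ be a difference of two points in the convex hull of $u^\circ$ and the $\hat u_t$. Let $y$ be some $y_t$ or some $x_t-x_r$. Lemma 6 and $n\ge\Gamma\ge336\kappa d$ give
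$$|\langle u,y\rangle|\le d\,|u|_P\|y\|_A+\zeta,\qquad\zeta:=E/n^2.\tag{11}$$
Lemma 5(iii), with $x'=x_t$, $R=7\kappa$ and $e=5E$, also gives
$$|\hat u_t-u^\circ|_P\le CE.\tag{12}$$

*Step 2: blocks.* Let $\eta=1/(C_1d^3J)$, where $C_1=C_1(\kappa)$ is large. The constants $C$ in this proof do not depend on $C_1$. We take $\Gamma\ge\eta^{-2}$, so that $\zeta,\rho\le\eta^2E$.

Call $t$ *heavy* if $\omega_t\xi_t>\eta^2$ or $e_t>\eta^2E$. By Step 1 and our supposition, at most $4d/\eta^2$ steps are heavy. Each forms its own block.

Cut every maximal run of the other steps greedily into *light* blocks of mass $\mu=\sum\omega_t\xi_t\le2\eta^2$, with all but the last block of the run having mass at least $\eta^2$. There are at most $12d/\eta^2$ blocks in total.

For a block $(a,b]$, let $\bar w=(\bar v,\bar\Phi)$ be the average of its $\hat w_t$ with weights proportional to $\omega_t$, and let $\bar u=\nabla\bar\Phi$. By (7) and Lemma 1(ii),
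$$\tau_bG_b-\tau_aG_a\le(f-\bar\Phi)(x_b)+\big[\tau_b\sigma(g_b,\bar v)-\tau_a\sigma(g_a,\bar v)\big].\tag{13}$$
For a heavy block, the right side is at most $e_b$. Steps 3 and 4 bound its two terms for a light block.

*Step 3: the objective term.* For $r,t\in(a,b]$,
$$(f-\hat\Phi_r)(x_t)+(f-\hat\Phi_t)(x_r)=(f-\hat\Phi_r)(x_r)+(f-\hat\Phi_t)(x_t)+\langle\hat u_t-\hat u_r,x_t-x_r\rangle .$$
Together with (10) and (11), this gives
$$(f-\hat\Phi_r)(x_t)\le e_r+e_t+32d\mu\,|\hat u_t-\hat u_r|_P+\zeta.\tag{14}$$
By (12), the right side is at most $Cd\eta^2E$, which is at most $E$ for large $C_1$. Apply Lemma 5(iii) at $x_t$ with $e=Cd\eta^2E$. Inside the block, it improves (12) to
$$|\hat u_t-\hat u_r|_P\le Cd\eta E.\tag{15}$$
Insert (15) into (14), set $t=b$, and average over $r$:
$$(f-\bar\Phi)(x_b)\le2\max_{a<t\le b}e_t+Cd^2\eta\mu E+\zeta.\tag{16}$$

*Step 4: the constraint term.* Define
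$$\phi_t=\tau_t\sigma(g_t,v^\circ),\qquad\lambda_t=\max_{a<i\le b}\langle q+\delta\hat u_i,v^\circ-\hat v_t\rangle,\qquad\bar\lambda_t=\langle q+\delta\bar u,v^\circ-\hat v_t\rangle .$$
By (7), $\tau_tg_t-\tau_rg_r=\sum_{r<i\le t}\omega_i(q+\delta\hat u_i)$. Hence for $a\le r<t\le b$,
$$\begin{aligned}\phi_t-\phi_r&=\tau_t\sigma(g_t,\hat v_t)-\tau_r\sigma(g_r,\hat v_t)+\langle\tau_tg_t-\tau_rg_r,v^\circ-\hat v_t\rangle\\&\le e_t+(\tau_t-\tau_r)\lambda_t.\end{aligned}\tag{17}$$
The same expansion with $\bar v$ in place of $\hat v_t$ shows that the bracket in (13) equals
$$\phi_b-\phi_a-\sum_{a<t\le b}\omega_t\bar\lambda_t.\tag{18}$$

By (11) and (15),
$$\lambda_t-\bar\lambda_t=\max_i\langle\hat u_i-\bar u,y_t\rangle\le Cd^2\eta E\xi_t.$$
By Lemma 4(i), (11) and (12),
$$|\lambda_t|\le|\langle g^\circ,v^\circ-\hat v_t\rangle|+\max_i|\langle\hat u_i-u^\circ,y_t\rangle|\le CdE\xi_t\le Cd^2nE .$$
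Round $\lambda_t$ up to the nearest element $\lambda_t'$ of $\{\pm\eta E(1+\eta)^j:j=0,1,\dots\}$. Then
$$\lambda_t'\le\lambda_t+\eta|\lambda_t|+2\eta E\le\bar\lambda_t+Cd^2\eta E\xi_t .$$
Since $\ln n\le J\le1/\eta$, the $\lambda_t'$ take at most $C/\eta^2$ distinct values.

Now walk backwards from $b$ to $a$. From $t$, move to the largest $r\in(a,t)$ with $\lambda_r'<\lambda_t'$, or to $r=a$ if there is none. Every $i\in(r,t]$ has $\lambda_i'\ge\lambda_t'$, so (17) gives
$$\phi_t-\phi_r\le e_t+\sum_{r<i\le t}\omega_i\lambda_i' .$$
The value of $\lambda'$ strictly decreases along the walk, so there are at most $C/\eta^2$ moves. Summing over them, (18) is at most $Cd^2\eta\mu E$ plus the gaps of at most $C/\eta^2$ distinct children of the block.

*Step 5: summation.* Sum (13) over all blocks and use (6). The masses total at most $3d$, and there are at most $n$ blocks. Therefore
$$\frac E{2J}\le Cd^3\eta E+n\zeta+3\sum_{t\in\mathcal T}e_t$$
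for a set $\mathcal T$ of at most $Cd/\eta^4$ children.

Choose $C_1$ so that the first term is at most $E/(8J)$. The second term is $E/n\le E/(8J)$. Hence $\sum_{\mathcal T}e_t\ge E/(12J)$. If $\Gamma\ge24J\cdot Cd/\eta^4$, the members of $\mathcal T$ with $e_t<E/\Gamma$ contribute at most $E/(24J)$. The others then contribute at least $E/(24J)$, a contradiction. ∎

**Lemma 8.** *Some child $t$ in the window satisfies*
$$\theta\delta M(\hat v_t)/e_t\subset\Gamma A/E,\qquad e_t\ge\begin{cases}E/\Gamma&\text{if the call is not resonant,}\\E/(n\Gamma)&\text{if it is resonant.}\end{cases}$$

*Proof.* The children that satisfy the second condition have total gap at least $E/(24J)$. Without resonance, this is Lemma 7. With resonance, (6) and Lemma 2 give $\sum_te_t\ge E/(2J)$, and the excluded children contribute at most $E/\Gamma$.

Let $R_t=\max_{y\in M(\hat v_t)}\|y\|_{M(v^\circ)}$. By (7) and Lemma 4(ii), $\sum_t\theta R_t\le4d$. So one of these children has $\theta R_t/e_t\le96dJ/E\le\Gamma/E$. ∎

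### B.4 Counting the resonances

**Lemma 9.** *Consider a call with domain in $\Omega$. Suppose that at most $s$ widths exceed $1$ in every window of this call and of the calls below it. This always holds with $s=d$. Then its gap is at most*
$$n^{12(s+1)}\,\Gamma^{3H+1}\max\{\varepsilon,\rho\}.$$

*Proof.* If $n<\Gamma$, the bound $\mathcal G_h\le n^h\varepsilon$ suffices. So assume that $n\ge\Gamma$ and that the gap exceeds $F$.

Pass repeatedly to the child given by Lemma 8, until a call with gap at most $F$ is reached. Number the calls on this path from the bottom as $0,1,\dots,N$, where $N\le H$. For $j\ge1$, let $E_j,x_j^\circ,A_j,P_j$ be the window data of call $j$, and set $E_0=F$.

Each $E_j$ is at least the gap of call $j$. Lemma 8 therefore gives $E_j\le n\Gamma E_{j-1}$, and $E_j\le\Gamma E_{j-1}$ if call $j$ is not resonant. Combining Lemma 8 with (9) gives
$$A_i/E_i\subset\Gamma^{j-i}A_j/E_j\qquad(1\le i<j).\tag{19}$$

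The final point $x_T$ of call $i$ is a window point $x_t$ of call $i+1$. By Lemma 5(i) with the tangent plane at $z$, both $B(x,y)$ and $B(y,x)$ are at most $\kappa[B(x,z)+B(y,z)]+\rho$. Chaining (8) with this inequality gives
$$B(x_i^\circ,x_j^\circ)\le\Gamma^{j-i}\max_{i\le l\le j}E_l.\tag{20}$$

Let $\tilde E_j=\Gamma^{-3j}E_j/F$. This sequence starts at $1$, increases only at resonant calls, and grows by a factor of at most $n$ per step. Suppose that $\tilde E_N\ge n^{12(s+1)}$. For $r=1,\dots,s+1$, let $j_r$ be the first index with $\tilde E_{j_r}\ge n^{12r}$. Then call $j_r$ is resonant, $\tilde E_{j_r}<n^{12r+1}$, and $1\le j_1<\dots<j_{s+1}$.

Take $i=j_r$, $j=j_{r+1}$ and $R=\Gamma^{j-i}$. We have $E_l\le E_j$ for all $l\le j$, and $E_j/E_i\ge n^{11}R^3$. By (20) and Lemma 5(ii),
$$P_i\supset\sqrt{E_i/(3\kappa RE_j)}\,P_j.$$
Together with (19), this shows that every width satisfies
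$$\nu_l(A_i,P_i)\le\sqrt{3\kappa R^3E_i/E_j}\;\nu_l(A_j,P_j)\le n^{-5}\,\nu_l(A_j,P_j).$$
So each width that exceeds $1$ at call $i$ exceeds $n^5$ at call $j$. Since call $j$ is resonant, it has a further width in $(1,n^5)$.

The number of widths above $1$ is thus at least one at $j_1$, and it strictly increases from each $j_r$ to the next. It is at least $s+1$ at $j_{s+1}$, a contradiction. Hence the gap is at most $E_N\le n^{12(s+1)}\Gamma^{3H}F$. ∎

**Proof of Theorem 2.** Since $n=2^H$, $J=2H^2$ and $H\le\sqrt{\log_2k}$, every $s\ge1$ satisfies
$$n^{12(s+1)+1}\,\Gamma^{3H+1}J^{2H}\le\Psi_s(k).\tag{21}$$
Apply Lemma 9 to the outermost call with $\Omega=\mathcal X$, $\rho=0$ and $s=d$. Then use (4) and (21), absorbing constant factors into $\Psi_d$. ∎

## C Discussions for Other Objectives and Constraints

### C.1 Proof of Lemma 3

Let $\psi(\alpha)=f(x+\alpha(y-x))$. For a quadratic, $\Delta=\psi''/4$ and the left side of Definition 1 is $\alpha^2\psi''/2$. This proves (i).

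In (ii), let $\mu_0$ be the strong convexity modulus of $\ell$. The left side is at most $\alpha^2\kappa_0\mu_0\|W(y-x)\|_2^2/2$, while $\Delta\ge\mu_0\|W(y-x)\|_2^2/4$.

For (iii) and (iv), we have $\psi''\ge0$ and $\Delta=\int_0^1\min\{\alpha,1-\alpha\}\psi''(\alpha)\,d\alpha$. By equivalence of norms, there is a constant $c_m$ such that all polynomials $\pi$ of degree at most $m$ satisfy
$$\max_{[0,1]}|\pi|\le c_m\int_0^1\min\{\alpha,1-\alpha\}\,|\pi(\alpha)|\,d\alpha .$$
If $|\psi''-\pi|\le r$ on $[0,1]$ for such a $\pi$, then $\max\psi''\le c_m(\Delta+r)+r$. In (iii) take $r=0$. In (iv), Taylor's theorem allows $r=L_m\|y-x\|^m$. Both claims follow with $\kappa_m=c_m+1$. ∎

### C.2 Proof of Theorem 3

Let $h=H-\lceil2H/m\rceil\ge0$. A call of height $h$ has $\delta^m\le n^{-2H}$. By Lemma 3(iv), $f$ is $(\kappa_m,\kappa_mL_mD^mn^{-2H})$-regular on its domain. Lemma 9, with $\Omega$ equal to that domain, gives
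$$\mathcal G_h\le n^{12(d+1)}\Gamma^{3H+1}\kappa_m(LD^2+L_mD^m)\,n^{-2H}.$$
By Lemma 2, $\mathcal G_H\le n^{1+2H/m}(\mathcal G_h+\varepsilon/2)$. The stated bound follows from $n^H\le k$, (4) and (21). If $f$ is $C^\infty$, then every $L_m$ is finite by compactness, and the bound holds for all $m\ge3$. ∎

### C.3 $\ell_1$ and nuclear norm balls: proof of Theorem 4

Let $\beta=\min\{1,\gamma/(LD)\}$, so that $\theta\le\beta^2/256$.

*The averaged gradients approach $\nabla f(x^*)$.* In the outermost call, Lemma 2 gives $G_t\le LD^2\big((1-\theta)^t/2+n^{-H}\big)$. Let $t_0\le T$ be the first time with $(1-\theta)^{t_0}\le\beta^2/128$. Then $G_t\le\beta^2LD^2/128$ for $t\ge t_0$. Since $(1-\theta)^{t_0}\ge\beta^2/256$,
$$G_T\le(1-\theta)^{T-t_0}G_{t_0}+n\max_{t>t_0}e_t\le2\varepsilon+n\max_{t>t_0}e_t.\tag{22}$$
The function $f-\Phi_t$ is nonnegative and $L$-smooth on $\mathbb R^d$, and its value at $x^*$ is at most $G_t$. Hence for $t\ge t_0$,
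$$\|u_t-\nabla f(x^*)\|_*\le\sqrt{2LG_t}\le\gamma/8.$$

Fix a child $t>t_0$ of the outermost call. In this child and all calls below it, $g^\circ=(1-\theta)u_{t-1}+\theta u'$ for some $u'\in\operatorname{conv}\nabla f(\mathcal X)$. So $\|g^\circ-\nabla f(x^*)\|_*\le\gamma/8+\theta LD\le\gamma/4$. Sorted absolute entries and singular values are $1$-Lipschitz in $\|\cdot\|_*$. The largest and the $(r+1)$th largest values of $g^\circ$ therefore differ by at least $\gamma/2$.

*At most $s$ widths exceed $1$.* For the $\ell_1$ ball, let $\Pi$ keep the $r$ coordinates where $|g^\circ|$ is largest. For the nuclear norm ball, let $\Pi v=\Pi_1v\Pi_2$, where $\Pi_1$ and $\Pi_2$ project onto the top $r$ left and right singular subspaces of $g^\circ$. In both cases $\Pi$ has rank $s$. We claim that
$$\|v-\Pi v\|^2\le4D\,\sigma(g^\circ,v)/\gamma\qquad\forall v\in\mathcal X.\tag{23}$$

By convexity it suffices to check extreme points. A vertex of the $\ell_1$ ball either satisfies $\Pi v=v$ or has $\sigma(g^\circ,v)\ge D\gamma/4$. For the nuclear norm ball, write $v=-\frac D2ab^\top$ with unit vectors $a,b$. Let $a'=a-\Pi_1a$ and $b'=b-\Pi_2b$. Expanding in singular vectors and using $|a_ib_i|\le(a_i^2+b_i^2)/2$ gives
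$$\sigma(g^\circ,v)\ge\frac{D\gamma}8\big(\|a'\|_2^2+\|b'\|_2^2\big).$$
Also $\|v-\Pi v\|\le\frac D2(\|a'\|_2+\|b'\|_2)$, and (23) follows.

Applying (23) to $v^\circ\pm y$ gives $\|y-\Pi y\|\le\sqrt{4DE/\gamma}$ for all $y\in M(v^\circ)$. Take $\Omega=\mathcal X$. If $2E\ge LD^2$, then $P=\mathcal X-\mathcal X\supset A$ and no width exceeds $1$.

Otherwise, contracting $\mathcal X$ towards $x^\circ$ shows that $P$ contains the ball of radius $\sqrt{2E/L}$. Every subspace of dimension $s+1$ contains a nonzero $y$ with $\Pi y=0$. Therefore every width with index above $s$ is at most
$$\delta\sqrt{2LD/\gamma}\le\theta\sqrt{2/\beta}\le1 .$$
Lemma 9 now applies with this $s$ to every child $t>t_0$. Combining it with (22), (4) and (21) proves the theorem. ∎

### C.4 Proof of Corollary 1

Let $\lambda=kR/L_0$. Let $\mathcal X\subset\mathbb R^{d+1}$ be the closed convex hull of the points $\big(y,\langle y,z\rangle-\varphi(z)\big)$ with $\|z\|_2\le\lambda L_0$ and $y\in\partial\varphi(z)$. For such $z$, the subgradient inequality gives
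$$\min_{(y,c)\in\mathcal X}\big(c-\langle y,z\rangle\big)=-\varphi(z),$$
and any subgradient at $z$ yields a minimizer.

Run NestFW on the quadratic $f(y,c)=c+\lambda\|y\|_2^2/2$, starting from the point given by a subgradient at $0$. Every LMO input is a convex combination of gradients of $f$. It thus has the form $(-z,1)$ with $\|z\|_2\le\lambda L_0$, and one subgradient of $\varphi$ answers it. The coordinate $c$ never affects these inputs and need not be computed. Inequality (5) holds with $4\lambda L_0^2$ in place of $LD^2$.

Write the final slope as $(-z_{\rm out},1)$. Then $\Phi_T(y,c)\le c-\langle y,z_{\rm out}\rangle$, so $\min_{\mathcal X}\Phi_T\le-\varphi(z_{\rm out})$. On $\mathcal X$ we also have
$$f(y,c)\ge c-\langle y,z^*\rangle-\frac{R^2}{2\lambda}\ge-\varphi(z^*)-\frac{R^2}{2\lambda}.$$
The proof of Theorem 2 bounds the gap $f(x_{\rm out})-\min_{\mathcal X}\Phi_T$. Hence
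$$\varphi(z_{\rm out})-\varphi(z^*)\le\frac{4\lambda L_0^2}{k^2}\Psi_d(k)+\frac{R^2}{2\lambda}=\frac{L_0R}{k}\Big(4\Psi_d(k)+\frac12\Big),$$
where the extra dimension is absorbed into $C$. Enlarging $C$ once more gives the claim. ∎
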